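# Encoding the Accepted Beliefs of Markov Logic Networks in Possibilistic Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic logic can reproduce the conclusions that maximum a posteriori inference draws from a Markov logic network (MLN). Conclusions that have a high conditional probability seem to be beyond its reach, because they are deductively closed only for very special distributions. We show that this obstacle disappears for first-order MLNs when evidence and conclusions have bounded length. For every MLN and every finite domain, we construct a first-order possibilistic theory that derives exactly the conclusions whose conditional probability is at least $1-\varepsilon$. Its size is bounded, and $\varepsilon$ is taken from a finite list, independently of the formulas, the weights and the domain size. In the worst case, $1/\varepsilon$ has to be a tower of exponentials of height exactly $\max(r,3)$, where $r$ is the arity. For quantifier-free two-variable MLNs, we further prove that every conditional probability of ground formulas tends to 0, tends to 1, or stays bounded away from both. A single theory then serves all large domains. This fails with three variables.

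## 1 INTRODUCTION

Markov logic [20] and possibilistic logic [6] both attach weights to classical formulas. A Markov logic network (MLN) defines a probability distribution, but its formulas often say little about what it will predict. A possibilistic theory only defines a ranking, but each of its predictions comes with a classical proof. Kuželka, Davis and Schockaert [13] therefore proposed to explain an MLN by translating it into possibilistic logic, and gave translations that preserve maximum a posteriori (MAP) inference.

MAP inference looks only at the most probable worlds, which may carry almost none of the probability mass. The authors of [13] accordingly asked whether a logical theory could capture the *accepted beliefs* of the distribution, i.e. the conclusions that are probable given the evidence. They pointed out that, by the results of [5], this is in general possible only for big-stepped distributions. The difficulty is Kyburg's lottery paradox [16].

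**Example 1.** Consider the MLN with a single hard rule, stating that exactly one of the $n$ constants satisfies $\textit{wins}$. Fix any threshold below 1. For large $n$, each literal $\neg\textit{wins}(a)$ is accepted, although their conjunction has probability 0. Nevertheless, the theory
$$(\neg \textit{wins}(X),\,0.5),\qquad (X\neq Y\rightarrow \neg\textit{wins}(X)\vee\neg\textit{wins}(Y),\,1)$$
agrees with the accepted beliefs whenever the evidence and the conclusion are short compared to $n$.

In this paper, we show that every first-order MLN behaves like this example. As in [13], we bound the number of literals in the evidence and the conclusion. This restriction does not suffice on its own: for ground networks, the threshold must still approach 1 as the number of atoms grows. For first-order networks, however, we obtain three results.

1. On every finite domain, the accepted beliefs are *exactly* the consequences of a possibilistic theory of bounded size, at a threshold from a fixed finite list (Theorem 1). The MLN may have any number of variables, quantifiers and hard rules.
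2. We determine, up to the polynomial at the top of a tower of exponentials, how close to 1 the threshold may have to be (Theorem 2).
3. Quantifier-free two-variable MLNs obey a limit law for orders of magnitude, for all real weights, although their probabilities need not converge. Hence one theory works for all large domains (Theorem 3).

Section 2 fixes notation. Section 3 introduces the transformation for ground networks, and Section 4 contains the three theorems. Examples follow in Section 5 and earlier work is discussed in Section 6. Two longer proofs are given in the appendix.

## 2 BACKGROUND

### 2.1 MARKOV LOGIC

We consider a function-free language with equality and $q$ predicates, of arities between 1 and $r$. Given a finite set $D$ of constants, a *world* is a truth assignment to the ground atoms of these predicates. An MLN $\mathcal M$ is a finite set of first-order formulas, each with a weight in $\mathbb R\cup\{+\infty\}$. A world that violates a grounding of a hard rule (weight $+\infty$) has probability 0. Any other world $\omega$ has probability proportional to $\exp(\sum_\alpha w_\alpha n_\alpha(\omega))$. Here $\alpha$ ranges over the soft formulas and $n_\alpha(\omega)$ counts the true groundings of $\alpha$. We assume that the hard rules are satisfiable on the domains considered.

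We write $P$ for the resulting distribution, and $P_n$ when $D=\{1,\dots,n\}$. A *renaming* is a permutation of $D$, and $P$ is *exchangeable* if it is invariant under renamings. Unless stated otherwise, first-order MLNs contain no constants, so their distributions are exchangeable. Constants and types are treated at the end of Section 4.1.

### 2.2 POSSIBILISTIC LOGIC

A possibilistic theory $\Theta$ is a finite set of pairs $(\alpha,\lambda)$ with $\lambda\in[0,1]$. First-order formulas stand for their groundings. The *cuts* of $\Theta$ are the nested sets $\{\alpha \mid (\alpha,\mu)\in\Theta,\ \mu\geq\lambda\}$, together with the empty set. For satisfiable evidence $E$, we write $(\Theta,E)\vdash_{poss}\alpha$ if $\alpha$ follows classically from $E$ and the largest cut that is consistent with $E$.

The possibility degree of a world is the minimum of $1-\lambda$ over the pairs $(\alpha,\lambda)$ that it violates, or 1 if there are none. The possibility $\Pi(\varphi)$ of a formula is the largest degree of a model of $\varphi$.

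## 3 ENCODING GROUND NETWORKS

Fix $k\geq 1$ and let $P$ be any distribution on worlds. A *pattern* is a set of at most $k+1$ ground literals, which we identify with its conjunction. A *query* is a pair $(E,C)$ of sets of ground literals with $|E|+|C|\leq k+1$ and $P(E)>0$. This is the length restriction under which the default-rule encoding of [13] captures MAP inference.

For $0<\varepsilon<1$, we call $\Theta$ a *$(k,\varepsilon)$-encoding* of $P$ if, for every query,
$$(\Theta,E)\vdash_{poss}\bigvee C\qquad\text{iff}\qquad P\big(\textstyle\bigvee C\mid E\big)\geq 1-\varepsilon. \tag{1}$$
If $G$ is the pattern $E\cup\{\neg c\mid c\in C\}$, the right-hand side says that $P(G)\leq\varepsilon P(E)$.

Our transformation sorts the patterns by probability and starts a new certainty level at every large drop.

**Transformation 1.** Let $1=p_1>\dots>p_t$ be the distinct positive probabilities of patterns, and let $\eta_j=p_{j+1}/p_j$. If $P(F)=p_j$, let $\textit{rank}(F)$ be the number of indices $i<j$ with $\eta_i\leq\varepsilon$. If $P(F)=0$, let $\textit{rank}(F)=\infty$. With $\lambda_i=i/(i+1)$ and $\lambda_\infty=1$, define
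$$\Theta^{k,\varepsilon}=\big\{(\neg\textstyle\bigwedge F,\ \lambda_{\textit{rank}(F)})\ \big|\ F\text{ a pattern},\ \textit{rank}(F)>0\big\}.$$

The danger is that many individually reliable clauses jointly refute a probable pattern. We say that $P$ is *$K$-extendable* if every pattern $F$ with $P(F)>0$ holds in some world in which all true patterns have probability at least $P(F)/K$. That world may itself have probability 0, like the world without a winner in Example 1.

**Proposition 1.** *Let $P$ be $K$-extendable, let $0<\varepsilon<1/K$ and let $N\geq t$ be an integer. Let $(E,C)$ be any query and $G=E\cup\{\neg c\mid c\in C\}$.*

*(a) $(\Theta^{k,\varepsilon},E)\vdash_{poss}\bigvee C$ iff $\textit{rank}(G)>\textit{rank}(E)$.*

*(b) If $\bigvee C$ is derived, then $P(\bigvee C\mid E)\geq1-\varepsilon$. If $P(\bigvee C\mid E)\geq 1-\varepsilon^N$, then $\bigvee C$ is derived.*

*(c) If $\varepsilon$ lies in none of the intervals $[\eta_j^N,\eta_j)$, then $\Theta^{k,\varepsilon}$ is a $(k,\varepsilon)$-encoding of $P$. At least one of the numbers $\varepsilon^{N^i}$, $0\leq i<N$, lies in none of these intervals.*

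*Proof.* (a) Let $\Gamma_i$ be the cut formed by the negations of the patterns of rank greater than $i$. A pattern of rank greater than $i$ is inconsistent with $\Gamma_i$. Now let $\textit{rank}(F)\leq i$. Every pattern of rank greater than $i$ has probability at most $\varepsilon P(F)<P(F)/K$. The world provided by extendability therefore satisfies both $F$ and $\Gamma_i$.

Thus a pattern is consistent with $\Gamma_i$ iff its rank is at most $i$. In particular, the cut used for evidence $E$ is $\Gamma_{\textit{rank}(E)}$. The clause $\bigvee C$ is derived iff $G$ is inconsistent with this cut, which gives (a).

(b) If $\textit{rank}(G)>\textit{rank}(E)$, then $P(G)\leq\varepsilon P(E)$. Otherwise the two ranks are equal, since $P(G)\le P(E)$. Then $P(G)/P(E)$ is a product of fewer than $N$ factors $\eta_j>\varepsilon$, so it exceeds $\varepsilon^N$.

(c) Under the assumption, $\eta_j>\varepsilon$ implies $\eta_j>\varepsilon^{1/N}$. The product just considered then exceeds $\varepsilon$, which gives (1). Finally, there are fewer than $N$ intervals, and each contains at most one of the numbers $\varepsilon^{N^i}$, because $x<\eta$ implies $x^N<\eta^N$. ∎

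By the union bound, every distribution is $K$-extendable when $K$ is the total number of patterns. The resulting threshold depends on the number of atoms. For ground networks, no other transformation avoids this.

**Lemma 1.** *Let $F\subseteq G$ be patterns with $P(F)=p$ and $P(G)=p^2$. If $p^2\leq\varepsilon<p$, then $P$ has no $(k,\varepsilon)$-encoding.*

*Proof.* Suppose that $\Theta$ is an encoding, and let $\Gamma$ be its largest consistent cut. Since $p>\varepsilon$, the clause $\neg\bigwedge F$ is not derived from empty evidence. So $F$ is consistent with $\Gamma$, and $\Gamma$ is also the cut used for evidence $F$. Since $P(G\mid F)=p>\varepsilon$, the clause $\neg\bigwedge(G\setminus F)$ is not derived from $F$. So $G$ is consistent with $\Gamma$. But $P(G)\leq\varepsilon$ requires $\Gamma\models\neg\bigwedge G$. ∎

**Example 2.** Take independent atoms $a_i,b_i$ for $0\leq i<m$, with $P(a_i)=P(b_i)=2^{-2^i}$. Applying Lemma 1 to $\{a_i\}\subseteq\{a_i,b_i\}$ excludes every $\varepsilon\in[2^{-2^m},1/2)$, already for $k=1$.

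## 4 ENCODING NON-GROUND NETWORKS

### 4.1 THRESHOLDS THAT DO NOT DEGRADE WITH THE DOMAIN SIZE

Following [13], we write $\textit{variabilize}(\alpha)$ for the result of replacing the constants of $\alpha$ by variables that are required to be distinct. Its groundings amount to the renamings of $\alpha$.

**Transformation 2.** Let $P$ be exchangeable. Choose one pattern from each class of patterns under renaming, and compute the ranks as in Transformation 1. For each chosen pattern $F$ of positive rank, add $(\textit{variabilize}(\neg\bigwedge F),\lambda_{\textit{rank}(F)})$ to the theory.

Renaming preserves ranks, so this theory grounds to the one from Transformation 1. We again denote it by $\Theta^{k,\varepsilon}$.

**Theorem 1.** *There are integers $N$ and $K$, depending only on $q$, $r$ and $k$, for which the following holds. Let $P$ be an exchangeable distribution on any finite domain, for instance the distribution of an MLN, and let $0<\varepsilon<1/K$.*

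*(i) The theory $\Theta^{k,\varepsilon}$ has at most $N$ clauses, each with at most $k+1$ literals apart from the inequalities between variables. It is computed from at most $N$ marginal probabilities.*

*(ii) Among queries, it derives every conclusion with conditional probability at least $1-\varepsilon^N$, and only conclusions with conditional probability at least $1-\varepsilon$.*

*(iii) It is a $(k,\varepsilon)$-encoding of $P$, unless $\varepsilon$ lies in one of fewer than $N$ intervals of the form $[\eta^N,\eta)$ determined by $P$.*

*In particular, for each $0<\delta<1/K$, every such $P$ has a $(k,\varepsilon)$-encoding with at most $N$ clauses for some $\varepsilon\in\{\delta,\delta^N,\dots,\delta^{N^{N-1}}\}$.*

We first define the constants. A pattern mentions at most $v=r(k+1)$ constants, and there are at most $L(m)=(2qm^r+1)^{k+1}$ patterns over $m$ given constants. By Ramsey's theorem [19], there is a least $R$ such that every colouring of the $r$-subsets of an $R$-set with $2^{q(v+r)^r}$ colours has a homogeneous set of size $v+r$. We put
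$$N=L(v),\qquad K=L(v+R).$$

The next lemma replaces the union bound over the whole domain by a union bound over boundedly many constants. It does so by stretching a small model to a large one, as in [19].

**Lemma 2.** *Every exchangeable distribution is $K$-extendable.*

*Proof.* Let $F$ be a pattern with $P(F)>0$, and let $S$ be its set of constants. Call a pattern *rare* if its probability is below $P(F)/K$. By exchangeability, renamings of rare patterns are rare.

Let $U$ consist of $S$ and $R$ further constants, or let $U=D$ if there are not that many. There are at most $K$ patterns over $U$, so the rare ones have total probability less than $P(F)$. Hence some world $\omega$ satisfies $F$ and no rare pattern over $U$. If $U=D$, we are done.

Otherwise, order $D\setminus S$ linearly. Colour each subset $\{a_1<\dots<a_r\}$ of $U\setminus S$ by the truth values in $\omega$ of all atoms over $S\cup\{a_1,\dots,a_r\}$, where $a_i$ is recorded only by its index $i$. This uses at most $2^{q(v+r)^r}$ colours. Take a homogeneous set of size $v+r$, and let $H$ consist of its first $v$ elements.

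For $j\leq r$, every increasing $j$-tuple from $H$ is an initial segment of an increasing $r$-tuple from the homogeneous set. Therefore the truth value in $\omega$ of an atom over $S\cup H$ does not change when its constants from $H$ are moved within $H$ in an order-preserving way.

We now define a world $\omega^*$ on $D$. Given an atom, move its constants outside $S$ into $H$ by an order-preserving injection, and take the truth value of the resulting atom in $\omega$. By the previous paragraph, the choice of injection does not matter. Atoms over $S$ keep their values, so $\omega^*\models F$.

Let $G$ be any pattern that is true in $\omega^*$. It has at most $v$ constants outside $S$, so a single order-preserving injection moves all of them into $H$. This yields a renaming of $G$ that is a pattern over $U$ and is true in $\omega$. That renaming is not rare, and hence neither is $G$. ∎

*Proof of Theorem 1.* Every pattern can be renamed into a fixed set of at most $v$ constants. Thus there are at most $N$ classes of patterns, which gives (i) and $t\leq N$. The remaining claims follow from Lemma 2 and Proposition 1. ∎

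Lemma 2 also has a consequence that does not involve thresholds. On patterns, every exchangeable distribution is within a constant factor of a possibility measure.

**Corollary 1.** *Let $P$ be exchangeable, and give every clause with at most $k+1$ literals its probability as certainty weight. The resulting theory satisfies $\Pi(F)\leq P(F)\leq K\,\Pi(F)$ for every pattern $F$.*

*Proof.* The possibility degree of a world is the least probability of a pattern that is true in it. This gives the first inequality, and Lemma 2 gives the second. ∎

**Constants and types.** Suppose that $D$ is divided into $\tau$ types and that $P$ is invariant under type-preserving renamings. This covers MLNs that mention constants, each of which forms its own type. Theorem 1 remains true with typed variables, with $N=\tau^vL(v)$ and with $K$ depending also on $\tau$.

Only the proof of Lemma 2 has to be adapted. Let $R(s)$ be defined like $R$, but for $2^{q(s+\tau r)^r}$ colours. Put $m_0=0$ and $m_{i+1}=m_i+v+R(v+\tau m_i)$. For some $i\leq\tau$, no type has its size in $(m_i,m_{i+1}]$. Add all types of size at most $m_i$ to $S$, so that $|S|\le v+\tau m_i$. In each remaining type, number the constants outside $S$ consecutively, and call the constants with a given number a *row*.

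The first $R(v+\tau m_i)$ rows contain one constant of each remaining type. Let $U$ consist of $S$ and these rows. Its size is bounded in terms of $q,r,k,\tau$. The proof now applies with rows in place of constants, where a constant that is moved to another row keeps its type.

### 4.2 HOW HIGH THE THRESHOLD MUST BE

The constants in Theorem 1 are very large. A particular network may allow much smaller ones in Proposition 1, but in the worst case they cannot be avoided.

Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. Let $\varepsilon_r(q,k)$ be the supremum of all $\delta$ such that every MLN over $q$ predicates of arity at most $r$ has, on every finite domain, a $(k,\varepsilon)$-encoding for some $\varepsilon\in[\delta,1/2)$. The encoding may be any possibilistic theory, of any size.

**Theorem 2.** *Fix $r\geq1$ and let $h=\max(r,3)$. For $q\geq3$ and $k\geq 2q-1$,*
$$\frac{\exp_h(q-2)}{(r+1)^2}\ \leq\ \frac1{\varepsilon_r(q,k)}\ \leq\ \exp_h\big((q+k)^{O(1)}\big).$$
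*The lower bound already holds for quantifier-free MLNs without hard rules.*

The proof is in the appendix. The height $r$ comes from Ramsey's theorem, and the height 3 from the need to avoid the intervals of Lemma 1.

### 4.3 ONE THEORY FOR ALL LARGE DOMAINS

In Theorem 1 the size of the theory is bounded, but its content may vary with the domain. We now show that it eventually stops varying for the two-variable networks of lifted inference [22]. For positive sequences, $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for all large $n$.

**Theorem 3.** *Let $\mathcal M$ be a quantifier-free MLN over unary and binary predicates, with at most two variables per formula. Hard rules and arbitrary real weights are allowed.*

*(i) The probability $P_n(\varphi)$ of a ground formula is either eventually zero or eventually positive. For two formulas of the second kind, either $P_n(\varphi)/P_n(\psi)\to0$, or $P_n(\varphi)/P_n(\psi)\to\infty$, or $P_n(\varphi)\asymp P_n(\psi)$.*

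*(ii) For every $k$, there are $\varepsilon_0>0$ and a first-order theory $\Theta$ with at most $N$ clauses such that, for each $0<\varepsilon\leq\varepsilon_0$, $\Theta$ is a $(k,\varepsilon)$-encoding of $P_n$ for all sufficiently large $n$. On large domains, a query thus satisfies*
$$(\Theta,E)\vdash_{poss}\bigvee C\qquad\text{iff}\qquad\lim_{n\to\infty}P_n\big(\textstyle\bigvee C\mid E\big)=1.$$

The proof does not compute any asymptotics. We call a real function *definable* if its graph is first-order definable, with real parameters, in $(\mathbb R,<,+,\cdot,\exp)$. By Wilkie's theorem [24], this structure is o-minimal. Hence every definable function on a half-line is eventually monotone [23], and has a finite or infinite limit. Sums over the integers need not be definable, but the ones that we need are definable up to constant factors.

**Lemma 3.** *Let $A$ be a real symmetric $p\times p$ matrix, where $p\geq 1$, and let $b\in\mathbb R^p$. There is a positive definable function $\sigma$ such that*
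$$S(n):=\sum_{\substack{y\in\mathbb N^p\\ y_1+\dots+y_p=n}}\frac{\exp\big(\frac12y^{\top}Ay+b^\top y\big)}{y_1!\cdots y_p!}\ \asymp\ \sigma(n).$$

No definiteness or non-degeneracy of $A$ is assumed. The proof is in the appendix.

*Proof of Theorem 3.* (i) We start from the usual lifted expression for the partition function. A *cell* is a truth assignment to the atoms over a single constant. Each grounding contributes a factor to the weight of a world, which is 0 for a violated hard rule.

Let $u_i$ be the product of the factors of the groundings that use just one constant, when that constant is in cell $i$. For two distinct constants in cells $i$ and $j$, take the product of the factors of the groundings that use both, and sum it over all assignments to the atoms that contain both. Call the result $\rho_{ij}=\rho_{ji}\geq0$.

Let $\gamma$ be a truth assignment to all atoms over $\{1,\dots,m\}$, which places these constants in cells $c_1,\dots,c_m$. Put $z_i=u_i\prod_{l\leq m}\rho_{ic_l}$. Group the worlds that extend $\gamma$ by the number $x_i$ of other constants in each cell $i$. Their total weight is
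$$W_n(\gamma)=w_\gamma\,(n-m)!\sum_{\sum_ix_i=n-m}\ \prod_i\frac{z_i^{x_i}\rho_{ii}^{\binom{x_i}2}}{x_i!}\prod_{i<j}\rho_{ij}^{x_ix_j},\tag{2}$$
where $0^0=1$ and $w_\gamma\geq0$ does not depend on $n$.

To deal with zero factors, call a pair $(I,J)$ of disjoint sets of cells *admissible* if:

- $I\neq\emptyset$, and $z_i>0$ for all $i\in I\cup J$;
- $\rho_{ij}>0$ for all distinct $i,j\in I\cup J$;
- $\rho_{ii}>0$ for $i\in I$, and $\rho_{jj}=0$ for $j\in J$.

This pair *covers* the vectors $x$ that equal 1 on $J$ and 0 outside $I\cup J$. Once $n-m$ exceeds the number of cells, every nonzero term in (2) is covered at least once, and only boundedly often. The terms covered by $(I,J)$ add up to a positive constant times the sum $S(n-m-|J|)$ of Lemma 3, with index set $I$ and
$$A_{ii'}=\log\rho_{ii'},\qquad b_i=\log z_i-\tfrac12\log\rho_{ii}+\sum_{j\in J}\log\rho_{ij}.$$
Hence $W_n(\gamma)/(n-m)!$ is either eventually zero or within constant factors of a positive definable function.

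Choose $m$ so that $\varphi$ and $\psi$ only mention constants from $\{1,\dots,m\}$. Each formula is then a disjoint union of assignments $\gamma$. So each probability is eventually zero or eventually positive. If both are positive, their ratio is within constant factors of a positive definable function. That function has a limit in $[0,\infty]$, which proves (i).

(ii) Up to renaming, there are finitely many patterns. By (i), those of eventually positive probability fall into $\asymp$-classes that are linearly ordered by growth. Choose $0<\varepsilon_0<1/K$ below $\liminf P_n(F)/P_n(G)$ for all $F,G$ in the same class.

Fix $\varepsilon\leq\varepsilon_0$. For large $n$, all ratios within a class exceed $\varepsilon$, and the ratio of any pattern to a pattern from a more probable class is at most $\varepsilon$. The rank of a pattern is then the position of its class, counted from 0. So Transformation 2 returns a theory $\Theta$ that depends on neither $n$ nor $\varepsilon$.

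By Lemma 2 and Proposition 1(a), $\Theta$ derives $\bigvee C$ from $E$ iff $G=E\cup\{\neg c\mid c\in C\}$ is not in the class of $E$. For large $n$, this is equivalent to $P_n(G)\leq\varepsilon P_n(E)$. It is also equivalent to $P_n(G)/P_n(E)\to0$. ∎

Part (i) has no restriction on length. It implies that the almost sure conclusions satisfy rational monotonicity for all ground formulas. Indeed, suppose that $P_n(\alpha\mid E)\to1$ and that $P_n(\neg\beta\mid E)\not\to1$. Then $P_n(\beta\mid E)$ is eventually bounded away from 0, and so $P_n(\alpha\mid E\wedge\beta)\to1$.

## 5 ILLUSTRATIVE EXAMPLES

We first revisit the smokers network of [13]. Its hard rules make friendship $f$ symmetric and irreflexive, and its soft rules are
$$10:\ s(A)\wedge f(A,B)\rightarrow s(B),\qquad\quad 10:\ s(A)\rightarrow c(A).$$
Let $\theta=(1+e^{-10})/2$. After summing out $f$ and $c$, each smoker costs a factor $\theta$, and so does each pair of a smoker and a non-smoker.

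Consider a pattern that is consistent with the hard rules and declares $i$ smokers and $j$ non-smokers. Its other literals only contribute a bounded factor, so its probability is of order
$$\sum_{x=i}^{n-j}\binom{n-i-j}{x-i}\theta^{x(n+1-x)}\ \asymp\ \theta^{\,n\min(i,\,j+1)}.$$
To see the last step, note that the term for $x=i+t\leq(n+1)/2$ is at most $(n\theta^{n/2-i})^t$ times the first term. The same argument applies at the other end of the sum. For $k=4$, the theory of Theorem 3 is therefore equivalent to the hard rules together with the following clauses, in which variables denote distinct constants:
$$\begin{aligned}
&(\neg s(X_1),\ \lambda_1)\\
&(s(X_1)\wedge s(X_2)\rightarrow s(Y_1),\ \lambda_2)\\
&(s(X_1)\wedge s(X_2)\wedge s(X_3)\rightarrow s(Y_1)\vee s(Y_2),\ \lambda_3).
\end{aligned}$$
By default, a person does not smoke. Once two smokers have been observed, however, any other person almost surely smokes, even if no friendships are known. MAP inference does not draw this conclusion, so its encoding cannot reveal this presumably unintended behaviour. Conversely, $s(b)$ is not derived from $s(a)\wedge f(a,b)$. Its conditional probability is high, but does not tend to 1.

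The second example shows that Theorem 3 fails with three variables. Consider the hard rule $g(X)\leftrightarrow g(Y)$ and the soft rules
$$-2:\ (s(X)\leftrightarrow s(Y))\wedge Z=Z,\qquad 2:\ s(X)\wedge g(Y),\qquad -2:\ \neg s(X)\wedge g(Y),\qquad -1:\ g(X).$$
Let $d$ be the number of constants that satisfy $s$ minus the number that do not, and let $u\in\{0,1\}$ be the common value of $g$. A world has weight proportional to $\exp(-n(d-u)^2)$. Since $d$ has the parity of $n$, the probability of $g(1)$ tends to 0 along even $n$ and to 1 along odd $n$. Theorem 1 still applies to each domain, but no single theory serves all large domains.

Finally, the third alternative in Theorem 3(i) cannot be strengthened to convergence. Keep the hard rule, and use the soft rules
$$-2:\ s(X)\leftrightarrow s(Y),\qquad 2:\ s(X)\wedge g(X),\qquad -2:\ \neg s(X)\wedge g(X).$$
The weight is now proportional to $\exp(u-(d-u)^2)$. Let $a_0\approx1.04$ and $a_1\approx0.74$ be the sums of $e^{-d^2}$ over the even and the odd integers. The odds of $g(1)$ tend to $e\,a_1/a_0$ along even $n$ and to $e\,a_0/a_1$ along odd $n$.

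## 6 RELATED WORK

The closest work is [13], from which we take the question, the restriction to short queries and the use of variabilized clauses. Its transformations concern MAP inference. In [14], marginals on fragments of a fixed size are encoded by a possibilistic theory that is grounded on such a fragment. In [15], the errors caused by imperfect rules are controlled by allowing each derivation to use only a few constants. We bound the evidence instead, and retain classical inference over the entire domain.

The reading of ranks as orders of magnitude goes back to work on infinitesimal probabilities [1, 11]. For ordinary probabilities, deductively closed acceptance leads to big-stepped distributions [3, 5], and Lin and Kelly [18] prove an impossibility result for tracking conditioning by ranked revision. The idea of placing the threshold in a gap that depends on the distribution appears in Leitgeb's stability theory [17]; see also [9]. There the gap has to occur among the probabilities of worlds, and in a fair lottery only certain propositions are believed. Theorem 1 needs gaps only among boundedly many pattern probabilities, where they can always be found. Friedman, Halpern and Koller [10] show that ranking-based semantics have difficulties with quantified lottery statements. In line with this and with Example 1, our queries are quantifier-free.

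Lemma 2 combines Ramsey's construction of models for universal sentences [19] with an averaging argument of the kind used for supersaturation [8]. The colouring in the proof of Theorem 2 is that of Cole and Vishkin [4].

Default reasoning from limiting probabilities was studied by Bacchus et al. [2], who obtain rational monotonicity provided that the relevant limits exist. For MLNs, Koponen [12] analyses the large-domain behaviour for one unary predicate. Tousinejad and Koponen [21] classify the first-order limit laws for a family of networks with one unary and one binary predicate. Theorem 3 is limited to ground formulas, but it covers every quantifier-free two-variable network over unary and binary predicates, and it allows evidence whose probability vanishes.

## 7 CONCLUSIONS

For queries of bounded length, thresholded marginal inference in a first-order MLN coincides with inference in a possibilistic theory. The size of the theory and the list of thresholds needed are independent of the weights and of the domain. For quantifier-free two-variable networks, the theory itself is eventually independent of the domain, and it describes the almost sure conclusions.

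The threshold cannot in general be $1/2$, and by Theorem 2 it may have to be extremely close to 1. It would be useful to identify classes of networks for which moderate thresholds suffice. We also leave open whether Theorem 3 extends to two-variable formulas with existential quantifiers, and how large the domain must be before the theory stabilises.

## A PROOFS

### Proof of Theorem 2

*Upper bound.* Write $\mathrm{poly}$ for $(q+k)^{O(1)}$. For fixed $r$, the Ramsey number for $r$-subsets is at most $\exp_{r-1}$ of a polynomial in the number of colours and the size of the homogeneous set [7]. Hence $R$ and $K$ are at most $\exp_r(\mathrm{poly})$. Also $N\leq\exp_1(\mathrm{poly})$, so $N^N\leq\exp_2(\mathrm{poly})$. Theorem 1 with $\delta=1/(2K)$ gives
$$1/\varepsilon_r(q,k)\leq(2K)^{N^N}\leq\exp_h(\mathrm{poly}).$$

*Lower bound of height 3.* Use $q$ unary predicates. The first $q-1$ encode a number $i<2^{q-1}$ for each constant, and the last is called $Q$. A one-variable MLN with one weighted formula per cell can produce any positive distribution on cells.

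Let $p_i=2^{-2^i}$. Since $\sum_ip_i<1$, we can arrange for all $i\leq2^{q-1}-2$ that a constant has number $i$ with probability $p_i$, and that it then satisfies $Q$ with probability $p_i$. Lemma 1 excludes each interval $[p_{i+1},p_i)$. As $2^{q-1}-1\geq2^{q-2}$, these intervals cover $[1/\exp_3(q-2),\,1/2)$.

*Lower bound of height $r$.* Let $t_0=2^q$ and $t_{j+1}=2^{t_j/2}$. By induction, $t_j\geq4\exp_{j+1}(q-2)$. Put $t=t_{r-1}$.

We claim that for $1\leq j\leq r$, the $j$-tuples of distinct elements of $\{1,\dots,t\}$ can be coloured with $t_{r-j}$ colours such that $(x_1,\dots,x_j)$ and $(x_2,\dots,x_{j+1})$ have different colours whenever $x_1,\dots,x_{j+1}$ are distinct.

For $j=1$, colour each element by itself. Given the colouring for $j<r$, write its colours as bit strings of length $t_{r-j-1}/2$. Give $(x_1,\dots,x_{j+1})$ the colour $(i,\beta)$, where $i$ is the first position in which the colours of $(x_1,\dots,x_j)$ and $(x_2,\dots,x_{j+1})$ differ, and $\beta$ is the bit of the former in that position. If $(x_2,\dots,x_{j+2})$ also had colour $(i,\beta)$, then bit $i$ of the colour of $(x_2,\dots,x_{j+1})$ would both equal $\beta$ and differ from $\beta$. This proves the claim.

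Now take $r$-ary predicates $Q_1,\dots,Q_q$, whose truth values colour the $r$-tuples of constants with $2^q$ colours. Consider the MLN with the single formula
$$w:\quad\textit{alldiff}(X_1,\dots,X_{r+1})\rightarrow\bigvee_{i=1}^q\neg\big(Q_i(X_1,\dots,X_r)\leftrightarrow Q_i(X_2,\dots,X_{r+1})\big).$$
We only need to consider its groundings with distinct constants. By Ramsey's theorem, these are jointly unsatisfiable if $D$ is large enough. Fix such a $D$.

Map $D$ to $\{1,\dots,t\}$ uniformly at random and pull back the colouring of $r$-tuples, colouring tuples with repeated images arbitrarily. A grounding can only be violated if two of its constants have the same image. This has probability at most $\binom{r+1}2/t$, so some world violates at most that fraction of the groundings.

As $w\to\infty$, the distribution concentrates on the worlds with the fewest violations. For large $w$, exchangeability therefore implies that each grounding is violated with probability less than $(r+1)^2/t$.

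Each grounding is a conjunction of $2^q$ clauses with $2q\leq k+1$ literals. A $(k,\varepsilon)$-encoding with $\varepsilon\geq(r+1)^2/t$ would have to derive all these clauses from empty evidence. This is impossible, as they would all follow from one satisfiable cut. Since $t\geq\exp_r(q-2)$, the bound follows. ∎

### Proof of Lemma 3

All implied constants are independent of $n$. For $x\geq0$, let $\ell(x)=(x+\frac12)\log(x+1)-x$. By Stirling's formula, $\ell(j)=\log j!+O(1)$ for $j\in\mathbb N$. Moreover, $0<\ell''(x)\leq\frac3{2(x+1)}$. Put
$$f(y)=\tfrac12y^\top Ay+b^\top y-\sum_i\ell(y_i).$$
The Hessian of $f$ is bounded on the nonnegative orthant. We have $S(n)\asymp\sum_ye^{f(y)}$, where $y$ ranges over the nonnegative integer vectors with sum $n$.

For nonempty $I\subseteq\{1,\dots,p\}$, let $\Delta_I$ be the simplex of nonnegative real vectors that have sum $n$ and vanish outside $I$. Let $V_I$ be the space of vectors that have sum 0 and vanish outside $I$. Define
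$$J_I=\int_{\Delta_I}e^f,$$
with respect to $(|I|-1)$-dimensional volume. For a single point, this means evaluation at that point.

**Step 1: $S(n)\asymp\sum_IJ_I$.**

Let $y$ be an integer point with support exactly $I$, and let $Z=\{z\in V_I\mid\|z\|_\infty<1/2\}$. The sets $y+Z$ lie in $\Delta_I$ and are disjoint for different $y$. The bound on the Hessian gives $f(y+z)+f(y-z)\geq2f(y)-O(1)$ for $z\in Z$. Since $Z=-Z$, it follows that $e^{f(y)}=O(\int_{y+Z}e^f)$. Summing over $y$ gives $S(n)=O(\sum_IJ_I)$.

Conversely, let $z\in\Delta_I$. The polytope defined by $\lfloor z_i\rfloor\leq y_i\leq\lceil z_i\rceil$ and $\sum_iy_i=n$ has integer vertices, and $z$ is a convex combination of them. Expand $f$ around $z$ and average over this combination. The linear terms cancel, so one of the vertices satisfies $f(y)\geq f(z)-O(1)$. Thus
$$e^{f(z)}=O\Big(\sum_{y:\ \|y-z\|_\infty\leq1}e^{f(y)}\Big).$$
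Each $y$ contributes on a set of bounded volume, so integration gives $J_I=O(S(n))$.

**Step 2: only faces on which $f$ is concave matter.**

Call $I$ *concave* if $d^\top Ad\leq0$ for all $d\in V_I$. Singletons are concave. We show that if $I$ is not concave, then
$$J_I=O\Big(\sum_{i\in I}J_{I\setminus\{i\}}\Big).\tag{3}$$

Fix a unit vector $d\in V_I$ with $d^\top Ad=2c>0$. Let $y(s)=y(0)+sd$, for $0\leq s\leq T$, be a maximal segment of $\Delta_I$ in direction $d$, and let $g(s)=f(y(s))$. All coordinates stay nonnegative, so $y_i(s)\geq|d_i|\min(s,T-s)$. We also have
$$g''(s)=2c-\sum_id_i^2\,\ell''(y_i(s)).$$
Hence $g''\geq-3/2$ everywhere, and there is a constant $s_0$, independent of the segment, such that $g''(s)\geq c$ whenever $\min(s,T-s)\geq s_0$.

Writing $x_+=\max(x,0)$, define
$$\chi(s)=\tfrac12\big(c+\tfrac32\big)\big[(s_0-s)_+^2+(s_0-T+s)_+^2\big].$$
This function is continuously differentiable, nonnegative and uniformly bounded on $[0,T]$. Furthermore, $(g+\chi)''\geq c$ except at two points at most. So $g(s)+\chi(s)+\frac c2s(T-s)$ is convex and attains its maximum at an endpoint. This gives
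$$g(s)\leq\max(g(0),g(T))-\tfrac c2s(T-s)+O(1).$$
The integral $\int_0^Te^{-cs(T-s)/2}\,ds$ is bounded uniformly in $T$. This is clear for $T\leq1$, and for $T\geq 1$ we have $s(T-s)\geq\frac12\min(s,T-s)$. Therefore
$$\int_0^Te^{g(s)}\,ds=O\big(e^{g(0)}+e^{g(T)}\big).$$

Now integrate over the orthogonal projection of $\Delta_I$ along $d$. Both endpoints of each segment lie on facets $\Delta_{I\setminus\{i\}}$ with $d_i\neq0$. On such a facet, the projection is injective and does not increase volume. This proves (3).

By Step 1 and induction on $|I|$, we conclude that $S(n)\asymp\sum_{I\text{ concave}}J_I$.

**Step 3: each concave face gives a definable function.**

If $I$ is a singleton, $J_I$ is itself definable. Otherwise, let $m=|I|-1\geq1$. Since $I$ is concave and $\ell$ is convex, $f$ is concave on $\Delta_I$. Let $M(n)$ be its maximum, attained at $y^*$, and let
$$B=\{y\in\Delta_I\mid f(y)\geq M(n)-1\}.$$
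This is a compact convex set of positive $m$-dimensional volume.

If $f(y)\geq M(n)-j$ with $j\geq1$, then concavity gives $y^*+(y-y^*)/j\in B$. The set of such $y$ thus has volume at most $j^m\operatorname{vol}B$. It follows that
$$e^{M(n)-1}\operatorname{vol}B\ \leq\ J_I\ \leq\ e^{M(n)}\operatorname{vol}B\sum_{j\geq1}j^me^{1-j}.$$

Let $\nu(n)>0$ be the largest volume of an $m$-simplex with vertices in $B$. Then $\nu(n)\leq\operatorname{vol}B$. With respect to a largest simplex, every barycentric coordinate of every point of $B$ has absolute value at most 1, since otherwise exchanging a vertex for that point would increase the volume. So $B$ lies in a parallelepiped of volume $2^m m!\,\nu(n)$. We conclude that
$$J_I\asymp e^{M(n)}\nu(n).$$

Finally, regard $n$ as a positive real variable. The function $f$ and the family of simplices $\Delta_I$ are definable. Hence so are $M(n)$ and the family of sets $B$. The volume of a simplex is a constant times the absolute value of a determinant, so $\nu(n)$ is definable too. Summing these functions over the concave sets $I$ gives $\sigma$. ∎
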